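# A short proof of the bias bound for Monte Carlo guided diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models are used as priors in Bayesian linear inverse problems, and the resulting posteriors can be sampled by Sequential Monte Carlo (SMC). For their sampler `MCGdiff` with $N$ particles, Cardoso, Janati El Idrissi, Le Corff and Moulines bound the Kullback–Leibler divergence from the posterior to the law of an output particle by $\mathsf C/(N-1)+\mathsf D/N^2$. The constants are finite when the weights are bounded. Their proof constructs a conditional particle system and expands its normalizing constant. We give a proof that uses one martingale and the Cauchy–Schwarz inequality. It also yields a stronger result: under the same assumption, the term of order $1/N$ can be dropped.

## 1 Introduction

In a linear inverse problem, an unknown vector $x$ is to be recovered from a measurement $y=\mathrm Ax+\sigma_y\varepsilon$. The Bayesian approach places a prior on $x$ and asks for samples from the **posterior**. When the prior is a denoising diffusion model, the `MCGdiff` algorithm of Cardoso et al. (2023) produces such samples by moving $N$ interacting particles along the denoising steps. Its convergence theory is stated for noiseless inpainting, where $y$ consists of some coordinates of $x$.

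The main result of that theory concerns the **bias** of the sampler. Let $\phi_0^y$ be the posterior and $\Phi_0^N$ the law of an output particle. Cardoso et al. show that, for $N\ge2$,

$$
\mathsf{KL}(\phi_0^y\,\|\,\Phi_0^N)\le \frac{\mathsf C^y_{0:n}}{N-1}+\frac{\mathsf D^y_{0:n}}{N^2}. \tag{1}
$$

Here $\mathsf C^y_{0:n}$ is the constant (4) below, $\mathsf D^y_{0:n}\in(0,\infty]$ is left unspecified, and both are finite if the weights are bounded. Much of their proof serves to extract $\mathsf C^y_{0:n}$. We show that this work can be avoided, because the left side of (1) is already $O(N^{-2})$.

### Contributions

- We prove (1) by showing that $\mathsf{KL}(\phi_0^y\|\Phi_0^N)\le 4n^2B^4/N^2$. Here $n$ is the number of denoising steps and $B$ is the product of the suprema of the normalized weights (Proposition 2). The whole proof is Appendix A.1. It needs no conditional particle system, no ancestral lines and no expansion in powers of $1/N$.
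- We add two complements, neither of which is used in that proof. The same martingale gives the deviation inequality quoted by Cardoso et al. (Proposition 1). A second-moment computation gives an explicit $\mathsf D^y_{0:n}$ for unbounded weights (Proposition 3).

**Background and notations.** A denoising diffusion model is a Markov chain $X_n,X_{n-1},\dots,X_0$ on $\mathbb R^{\mathsf d_x}$. It has a Gaussian initial density $\mathsf p_n$ and nondegenerate Gaussian transition densities $p_t(x_t|x_{t+1})$. We write $\mathsf p_t$ for the density of $X_t$ and $p_{0|t}$ for that of $X_0$ given $X_t$. A vector is split as $x=\overline x^\frown\underline x$ into its first $\mathsf d_y$ coordinates and the others. The posterior of $\underline X_0$ given $\overline X_0=y$ is

$$
\phi_0^y(\mathrm d\underline x)=\mathcal Z_0^{-1}\,\mathsf p_0(y^\frown\underline x)\,\mathrm d\underline x,\qquad \mathcal Z_0=\int\mathsf p_0(y^\frown\underline x)\,\mathrm d\underline x .
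$$

All functions are measurable, and $|f|_\infty=\sup|f|$. For a measure $\mu$ and a nonnegative kernel $Q$, we set $\mu(f)=\int f\,\mathrm d\mu$, $Qf(x)=\int Q(x,\mathrm dx')f(x')$ and $\mu Q(f)=\mu(Qf)$. For probability measures with $r=\mathrm d\mu/\mathrm d\nu$, we set $\mathsf{KL}(\mu\|\nu)=\nu(r\log r)$ and $\chi^2(\mu\|\nu)=\nu((r-1)^2)$. Since $\log r\le r-1$, we have $\mathsf{KL}\le\chi^2$.

The only result we quote is the Azuma–Hoeffding inequality (see McDiarmid, 1989). If $d_1,\dots,d_m$ are martingale differences, each lying in a predictable interval of length $c$, then for $u>0$,

$$
\mathbb P\big(|d_1+\dots+d_m|\ge u\big)\le2\exp\big(-2u^2/(mc^2)\big). \tag{2}
$$

**Related works.** The proof of (1) by Cardoso et al. (2023) follows Andrieu et al. (2018) and Huggins and Roy (2019). By summing over ancestral lines, it expresses the density of the output through a particle system with one frozen trajectory. It then applies Jensen's inequality and expands the expected normalizing constant of that system by induction. This route gives divergence bounds of order $1/N$.

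The closest result to our rate is Theorem 3.3 of Chan et al. (2014). It bounds the density of the output with respect to the target on both sides by $1\pm O(1/N)$, which implies a divergence of order $N^{-2}$. Its hypothesis forces the weights to be bounded away from zero, which Cardoso et al. do not assume. We are not aware of an earlier statement of the rate $N^{-2}$ for SMC with weights that are only bounded above. Among recent works, Golowich et al. (2026) obtain total variation bounds of order $N^{-1/2}$ under $\chi^2$ and coverage conditions. Strasman et al. (2026) combine particle and model errors for SMC-guided diffusions.

Our tools are classical. The unbiasedness of the unnormalized particle measures and their martingale decomposition can be found in Del Moral (2004). Comparing normalized with unnormalized estimates is the usual way to bound the bias of a test function $f$ by $O(|f|_\infty/N)$; see Del Moral et al. (2007) and, for importance sampling, Agapiou et al. (2017). What we add is to bound this bias by the norm of $f$ in $L^2(\Phi_0^N)$, the space of the *output* law, and to take $f=\mathrm d\phi_0^y/\mathrm d\Phi_0^N-1$. No negative moment of the estimated normalizing constant then appears, so no lower bound on the weights is needed. The second-moment formula behind Proposition 3 is due to Cérou et al. (2011), and we rederive it.

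## 2 The bias of the `MCGdiff` algorithm

**The sampler.** Let $g_1^y,\dots,g_n^y$ be positive potentials with $\mathcal Z_t=\int g_t^y\,\mathsf p_t<\infty$. The intermediate targets are $\phi_t^y=g_t^y\,\mathsf p_t/\mathcal Z_t$. Define the kernels

$$
Q_t(x,\mathrm dx')=\frac{\mathcal Z_{t+1}}{\mathcal Z_t}\,\frac{g_t^y(x')\,p_t(x'|x)}{g_{t+1}^y(x)}\,\mathrm dx'\quad(1\le t<n),
\qquad
Q_0(x,\mathrm d\underline x')=\frac{\mathcal Z_1}{\mathcal Z_0}\,\frac{p_0(y^\frown\underline x'|x)}{g_1^y(x)}\,\mathrm d\underline x' .
$$

They satisfy $\phi_{t+1}^yQ_t=\phi_t^y$ for $0\le t<n$. The weights $\widetilde\omega_t=Q_t1$ are assumed to take finite values, so that the algorithm is defined.

`MCGdiff` first draws $\xi_n^1,\dots,\xi_n^N$ independently from $\phi_n^y$. For $t=n-1,\dots,0$, it selects ancestors in proportion to $\widetilde\omega_t$ and moves them with the Markov kernel $Q_t/\widetilde\omega_t$. Write $\phi_t^N=N^{-1}\sum_i\delta_{\xi_t^i}$. Given the earlier generations, we thus have

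$$
\xi_t^1,\dots,\xi_t^N\ \overset{\text{i.i.d.}}{\sim}\ \phi_{t+1}^NQ_t\big/\phi_{t+1}^N(\widetilde\omega_t). \tag{3}
$$

The factors $\mathcal Z_{t+1}/\mathcal Z_t$ cancel in (3), so this is the particle system analyzed by Cardoso et al. (Their displayed formula for $\widetilde\omega_{n-1}$ omits the division by $g_n^y$. We follow their recursion and their proof, which include it.) Each output particle has law $\Phi_0^N=\mathbb E[\phi_0^N]$.

To define the constant in (1), let $\ell_t(x)=\int p_{0|t}(y^\frown\underline x'|x)\,\mathrm d\underline x'$ and $\phi_t^\star=\ell_t\,\mathsf p_t/\mathcal Z_0$. Then

$$
\mathsf C^y_{0:n}=\sum_{t=1}^n\phi_t^\star(h_t),\qquad
h_t=\frac{\mathcal Z_t}{\mathcal Z_0}\,\frac{\ell_t}{g_t^y}=Q_{t-1}\cdots Q_01 . \tag{4}
$$

The last equality holds because the potentials and the constants telescope. Note also that $\phi_t^\star=h_t\,\phi_t^y$.

**Bounded weights.** In our notation, the assumption of Cardoso et al. reads as follows.

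**(A1)** The functions $\widetilde\omega_0,\dots,\widetilde\omega_{n-1}$ are bounded.

Under (A1), set $B=\prod_{t=0}^{n-1}|\widetilde\omega_t|_\infty$. Each factor is at least $1$, since $\phi_{t+1}^y(\widetilde\omega_t)=1$. We first record the standard deviation inequality, with explicit constants.

**Proposition 1.** *Assume* (A1). *For all $N\ge1$, $\varepsilon>0$ and bounded $h\ne0$,*

$$
\mathbb P\big(|\phi_0^N(h)-\phi_0^y(h)|\ge\varepsilon\big)\le4\exp\Big(-\frac{N\varepsilon^2}{32(n+1)B^2|h|_\infty^2}\Big).
$$

Our main result is the bound on the bias.

**Proposition 2.** *Assume* (A1). *Then $0\le\mathsf C^y_{0:n}\le nB$ and, for all $N\ge1$,*

$$
\mathsf{KL}(\phi_0^y\,\|\,\Phi_0^N)\le\chi^2(\phi_0^y\,\|\,\Phi_0^N)\le\frac{4n^2B^4}{N^2}.
$$

*In particular,* (1) *holds with the finite constants $\mathsf C^y_{0:n}$ and $\mathsf D^y_{0:n}=4n^2B^4$.*

Proposition 2 is proved in Appendix A.1 and Proposition 1 in Appendix A.2. By Cauchy–Schwarz, Proposition 2 gives $\sup_A|\Phi_0^N(A)-\phi_0^y(A)|\le nB^2/N$. Combining (1) with Pinsker's inequality gives only the order $N^{-1/2}$.

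The constant $B$ may grow exponentially with $n$, so the improvement concerns the dependence on $N$ for a fixed model. For moderate $N$, the bound of the next subsection can be the smaller one.

### 2.1 Extension to unbounded weights

When (A1) fails, the statement of Cardoso et al. allows $\mathsf D^y_{0:n}=\infty$, so Proposition 2 already covers everything it asserts. One can nevertheless give an explicit constant in general.

For a function $F\ge0$ of two variables, let $\Delta F(x,x')=F(x,x)$, and put $T_t=Q_t\otimes Q_t$. Define $a_0,\dots,a_n\in[0,\infty]$ by expanding in powers of $z$:

$$
\sum_{k=0}^na_kz^k=(\phi_n^y\otimes\phi_n^y)\,(I+z\Delta)T_{n-1}\cdots(I+z\Delta)T_0\,1 . \tag{5}
$$

These numbers do not depend on $N$.

**Proposition 3.** *Let $\mathsf D^y_{0:n}=a_0+\dots+a_n$. Without assuming* (A1), *for all $N\ge2$,*

$$
\mathsf{KL}(\phi_0^y\,\|\,\Phi_0^N)\le\frac{\mathsf C^y_{0:n}}{N}+\frac{\mathsf D^y_{0:n}}{N^2}.
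$$

*Both constants are finite if and only if $\prod_{t=0}^{n-1}\phi_{t+1}^N(\widetilde\omega_t)$ is square integrable, which is the case under* (A1).

The proof is in Appendix A.3.

## 3 Conclusion

The bias bound for `MCGdiff` follows from a covariance estimate and a fourth-moment estimate for one martingale. With bounded weights, the divergence is $O(N^{-2})$. The argument uses only the relation $\phi_{t+1}^yQ_t=\phi_t^y$ and the sampling rule (3). It therefore applies to any SMC sampler with positive bounded weights and multinomial resampling at each step.

## A Proofs

### A.1 Proof of Proposition 2

**Preliminary definitions.** Let $\mathcal F_t$ be the $\sigma$-field generated by the particles of generations $n,\dots,t$, with $\mathcal F_{n+1}$ trivial. Set

$$
W_t=\prod_{s=t}^{n-1}\phi_{s+1}^N(\widetilde\omega_s),\qquad W=W_0,\qquad \xi=\xi_0^1 .
$$

Thus $W_n=1$, $W_t$ is $\mathcal F_{t+1}$-measurable, and $\xi$ has law $\Phi_0^N$. Under (A1), $0<W\le B$. We deduce the proposition from the following lemma, which is proved afterwards.

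**Lemma 4.** *Assume* (A1). *For every bounded $f$,*

$$
\text{(a)}\ \ \mathbb E[Wf(\xi)]=\phi_0^y(f),\qquad
\text{(b)}\ \ \big|\mathbb E[(W-1)Wf(\xi)]\big|\le\frac{nB}{N}\,\phi_0^y(|f|),\qquad
\text{(c)}\ \ \mathbb E[(W-1)^4]\le\frac{n^2B^4}{N^2}.
$$

*Proof of Proposition 2.* By (4), $0\le h_t\le\prod_{s<t}|\widetilde\omega_s|_\infty\le B$. Hence $0\le\mathsf C^y_{0:n}\le nB$.

By (a), $\phi_0^y$ has a density $r$ with respect to $\Phi_0^N$, given by $r(\xi)=\mathbb E[W\mid\xi]\in[0,B]$. Take $f=r-1$ and $\chi=\mathbb E[f(\xi)^2]^{1/2}$. Then $\chi^2=\chi^2(\phi_0^y\|\Phi_0^N)$ is finite, and $\phi_0^y(|f|)\le B\,\Phi_0^N(|f|)\le B\chi$.

Now write $W-1=(W-1)W-(W-1)^2$. Apply (b) to the first term, and Cauchy–Schwarz with (c) to the second:

$$
\chi^2=\mathbb E[(W-1)f(\xi)]
=\mathbb E[(W-1)Wf(\xi)]-\mathbb E[(W-1)^2f(\xi)]
\le\frac{nB^2}{N}\,\chi+\frac{nB^2}{N}\,\chi .
$$

Therefore $\chi\le2nB^2/N$. ∎

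*Proof of Lemma 4.* Let $f_0=f$ and $f_{t+1}=Q_tf_t$. For $0\le t\le n$, put

$$
U_t^i(f)=W_tf_t(\xi_t^i),\qquad M_t(f)=\frac1N\sum_{i=1}^NU_t^i(f)=W_t\,\phi_t^N(f_t),\qquad M_{n+1}(f)=\phi_0^y(f).
$$

Given $\mathcal F_{t+1}$, the variables $U_t^1(f),\dots,U_t^N(f)$ are i.i.d. with mean $M_{t+1}(f)$. For $t<n$, this follows from (3) and $W_t=W_{t+1}\phi_{t+1}^N(\widetilde\omega_t)$. For $t=n$, it follows from $\phi_n^yQ_{n-1}\cdots Q_0=\phi_0^y$.

Consequently $\mathbb E[U_t^i(f)]=\phi_0^y(f)$ for all $t$ and $i$. The case $t=0$, $i=1$ is (a).

Next, reveal the particles one at a time, starting with generation $n$. The variables $d_t^i(f)=U_t^i(f)-M_{t+1}(f)$ are then martingale differences, and telescoping gives

$$
W\phi_0^N(f)-\phi_0^y(f)=\frac1N\sum_{t=0}^n\sum_{i=1}^Nd_t^i(f),
\qquad
W-1=\frac1N\sum_{t=1}^n\sum_{i=1}^Nd_t^i(1). \tag{6}
$$

The second sum starts at $t=1$ because $U_0^i(1)=W$ is $\mathcal F_1$-measurable. Since $U_t^i(1)=W_th_t(\xi_t^i)\in[0,B]$, each $d_t^i(1)$ lies in a predictable interval of length $B$, and $|d_t^i(1)|\le B$.

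For (b), conditioning on $\mathcal F_1$ allows us to replace $f(\xi)$ by $\phi_0^N(f)$. By (6) and the orthogonality of martingale differences,

$$
\mathbb E[(W-1)W\phi_0^N(f)]
=\frac1{N^2}\sum_{t=1}^n\sum_{i=1}^N\mathbb E[d_t^i(1)\,d_t^i(f)]
=\frac1{N^2}\sum_{t=1}^n\sum_{i=1}^N\mathbb E[d_t^i(1)\,U_t^i(f)].
$$

Each of these $nN$ terms has absolute value at most $B\,\mathbb E[U_t^i(|f|)]=B\,\phi_0^y(|f|)$. This proves (b).

For (c), apply (2) to the second sum in (6):

$$
\mathbb P(|W-1|\ge u)\le2e^{-\lambda u^2},\qquad\lambda=\frac{2N}{nB^2}. \tag{7}
$$

Hence $\mathbb E[(W-1)^4]\le\int_0^\infty8u^3e^{-\lambda u^2}\,\mathrm du=4/\lambda^2=n^2B^4/N^2$. ∎

### A.2 Proof of Proposition 1

Let $f=h-\phi_0^y(h)$, so that $|f|_\infty\le2|h|_\infty$ and

$$
|\phi_0^N(f)|\le|W\phi_0^N(f)|+2|h|_\infty|W-1| .
$$

Since $|U_t^i(f)|\le2B|h|_\infty$, inequality (2) applies to the first sum in (6) with $m=(n+1)N$ and $c=4B|h|_\infty$. The first term on the right is therefore at least $\varepsilon/2$ with probability at most

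$$
2\exp\Big(-\frac{N\varepsilon^2}{32(n+1)B^2|h|_\infty^2}\Big).
$$

By (7) with $u=\varepsilon/(4|h|_\infty)$, the same bound holds for the second term. Adding the two probabilities gives the result. ∎

### A.3 Proof of Proposition 3

For $f\ge0$, the proof of Lemma 4(a) does not use (A1). So $r(\xi)=\mathbb E[W\mid\xi]$ still defines the density $\mathrm d\phi_0^y/\mathrm d\Phi_0^N$, and Jensen's inequality gives

$$
\mathsf{KL}(\phi_0^y\|\Phi_0^N)\le\mathbb E[r(\xi)^2]-1\le\mathbb E[W^2]-1 .
$$

We compute $\mathbb E[W^2]$ as in Cérou et al. (2011). Let $\gamma_t=W_t\phi_t^N$ and $R=(1-1/N)I+\Delta/N$. For $F\ge0$, split the double sum $\gamma_t^{\otimes2}(F)$ into its off-diagonal and diagonal terms. By (3) and the initialization,

$$
\mathbb E[\gamma_t^{\otimes2}(F)\mid\mathcal F_{t+1}]=\gamma_{t+1}^{\otimes2}(T_tRF)\quad(1\le t<n),
\qquad
\mathbb E[\gamma_n^{\otimes2}(F)]=(\phi_n^y)^{\otimes2}(RF).
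$$

Iterating from $W^2=\gamma_1^{\otimes2}(T_01)$ and comparing with (5), we obtain

$$
\mathbb E[W^2]=\sum_{k=0}^na_k\,N^{-k}(1-1/N)^{n-k}. \tag{8}
$$

The relations $\phi_{t+1}^yQ_t=\phi_t^y$ and (4) identify the first two coefficients:

$$
a_0=1,\qquad a_1=\sum_{t=1}^n(\phi_t^y)^{\otimes2}\big(\Delta(h_t\otimes h_t)\big)=\sum_{t=1}^n\phi_t^y(h_t^2)=\mathsf C^y_{0:n}.
$$

Thus $\mathbb E[W^2]-1\le\mathsf C^y_{0:n}/N+\mathsf D^y_{0:n}/N^2$. For $N\ge2$, every $a_k$ appears in (8) with a positive factor. So $\mathbb E[W^2]$ is finite exactly when all the $a_k$ are. ∎
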